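# The Fisher Memory Spectrum of Recurrent Systems with Bounded Gain

Claude

*Autonomous unpublished manuscript*

## An exact exponent, noise simulation, and similarity to a contraction

### Abstract

Transient amplification helps a noisy linear network remember its inputs. We determine how much memory a fixed amount of amplification can provide. Consider a time-invariant carrier $W$ with scalar input and isotropic in-loop Gaussian noise. Suppose that $\|W^k\|\le K$ over the observation window, with $K>1$ fixed, and put $\alpha=\frac2\pi\arccos(1/K)$. We prove that the $j$th eigenvalue of the Fisher memory matrix is $O(j^{\alpha-1})$, uniformly in the width, horizon and write direction. Explicit carriers attain this order at horizons exponential in their width.

Optimized over carriers, write directions and horizons, the total Fisher memory of $N$ units therefore has exact order $N^\alpha$. Their reconstruction capacity at noise variance $\epsilon$ has exact order $\min(N,N^\alpha/\epsilon)$.

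The proof shows that a suitably filtered input can be imitated by weak noise. It also shows that every $N\times N$ matrix with all powers bounded by $K$ is similar to a contraction with condition number $O(N^\alpha)$, and this order is optimal. All implied constants depend only on $K$.

## 1. Introduction

A recurrent network protects an old input by amplifying it above the noise that arrives later. Any implementation limits this amplification. We ask for the best memory available under a given limit.

Ganguli, Huh and Sompolinsky [2] identified the two extremes. Normal carriers have total Fisher memory one, while strongly amplifying carriers can have memory proportional to their width $N$. Lee [1] studied carriers whose positive and negative powers are both bounded. Such a carrier is similar to an orthogonal matrix, and its memory is bounded independently of $N$. Lee also plotted memory against the forward gain and gave an exploratory fit for one random family.

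A network that forgets has no reason to have bounded negative powers. We retain only the forward bound and obtain three results.

- **The Fisher spectrum.** For each fixed gain $K>1$, we find the largest possible order of every eigenvalue of the Fisher memory matrix. The optimal total, over all horizons, is of order $N^{1/2}$ at gain $\sqrt2$ and $N^{2/3}$ at gain $2$.
- **Noise simulation.** For a damped carrier, an all-pass filter of order $2j$ makes the signal act on the state exactly like a disturbance of relative power $O(j^{\alpha-1})$. This is the source of the memory limit.
- **Similarity to a contraction.** The similarity theorem underlying [1] has a sharp one-sided counterpart. Its worst condition number has the same order as the best memory.

The upper bounds are the main contribution. They allow arbitrary complex eigenvalues and Jordan blocks, and they lose no logarithmic factor. The matching examples use classical conditional bases, credited in §7. Proofs are in Appendix A.

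## 2. Finite-horizon setting

We use the model of [1, 2]:
$$
x_{t+1}=Wx_t+vs_t+z_t,\qquad x_0=0,\qquad \|v\|=1,
$$
with independent $z_t\sim\mathcal N(0,\epsilon I_N)$. Vector norms are Euclidean and matrix norms are operator norms. Define
$$
C_n=\sum_{k<n}W^kW^{*k},\qquad P_n=\sum_{k<n}W^kvv^*W^{*k}.
$$
The Fisher information of $x_n$ about the input sequence is $\mathcal J_n/\epsilon$, where
$$
\mathcal J_n(k,l)=v^*W^{*k}C_n^{-1}W^lv,\qquad 0\le k,l<n.
$$

**Definition (Fisher spectrum).** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathcal J_n$, padded with zeros. The nonzero ones are those of $C_n^{-1}P_n$. Thus $\mu_1\le1$ and $\mu_{N+1}=0$. Their sum is the total Fisher memory, written $v^\top M_nv$ in [1].

**Definition (gain).** The forward gain is $\sigma_n=\sup_{0\le k\le n}\|W^k\|$. The Fisher spectrum at $n=\infty$ is defined when $W$ is stable, meaning that its spectral radius is below one. We call $W$ *$K$-damped* if $\|W^k\|\le Kr^k$ for all $k\geq0$ and some $r<1$.

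Except in §3.2, fix $K>1$ and set
$$
\alpha=\frac2\pi\arccos\frac1K,\qquad H=\frac{1+\alpha}2,\qquad \rho=\sin\frac{\pi\alpha}2=\sqrt{1-K^{-2}}.
$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$. The matrix upper bounds also hold for complex $W$ and $v$.

## 3. Exact gain laws

### 3.1 The Fisher spectrum

**Theorem 3.1 (spectral law).**

(a) For every width, horizon $n$, unit write vector and carrier with $\sigma_n\le K$,
$$
\boxed{\mu_j\lesssim j^{\alpha-1}\qquad(j\ge1).}
$$

(b) For every $N$ there are a real stable $N\times N$ carrier with $\sigma_\infty\le K$ and a real unit write vector such that
$$
\boxed{\mu_N\gtrsim N^{\alpha-1}}
$$
at every horizon $n\ge n_02^N$. Here $n_0$ is an absolute constant.

Taking $N=j$ shows that (a) is sharp at every index. Adding units beyond the first $j$ can improve the best possible $\mu_j$ by only a constant factor.

### 3.2 Unit gain

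**Proposition 3.2.** If $\|W\|\le1$, then $\mu_j\le4/j$ at every finite horizon. If $W$ is also stable, then $\mu_j\le1/j$ at $n=\infty$. The unit-weight delay line attains $1/j$ for every $j\le N$.

The best stationary total at unit gain is therefore exactly $1+\frac12+\cdots+\frac1N$. Any fixed gain above one changes this logarithm into a power.

### 3.3 Similarity to a contraction

Define
$$
\operatorname{Sim}(W)=\inf\bigl\{\|S\|\,\|S^{-1}\|:\ \|S^{-1}WS\|\le1\bigr\}.
$$
Its square is the least condition number of a quadratic Lyapunov function for $W$.

**Theorem 3.3 (one-sided similarity law).** Over real or complex $N\times N$ matrices,
$$
\boxed{\sup_{\sigma_\infty(W)\le K}\operatorname{Sim}(W)\asymp N^\alpha.}
$$

For comparison, if the negative powers are also bounded by $K$, Sz.-Nagy's theorem [6] gives $\operatorname{Sim}(W)\le K^2$.

### Classical ingredients

Besides textbook Fourier analysis and degree theory, we use the following results.

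*Paulsen's theorem* [7, Ch. 9]. The number $\operatorname{Sim}(W)$ is the supremum of $\|\sum_tW^t\otimes f_t\|$ over square-matrix polynomials $f=\sum_tf_tz^t$, of all sizes, with $\sup_{|z|=1}\|f(z)\|\le1$.

*Carleson's embedding theorem* [8]. Suppose a measure $\omega$ on the unit disc gives mass at most $Mh$ to each disc of radius $h$ centred on the unit circle. Then $\int|f|^2d\omega\le cM\|f\|_{H^2}^2$ on the Hardy space $H^2$, with $c$ absolute.

*Interpolation* [8]. The sequence $\lambda_i=1-2^{-i}$ is interpolating. Thus every bounded sequence has the form $(f(\lambda_i))$ with $f\in H^\infty$. Moreover,
$$
\sum_{t\ge0}\Bigl\|\sum_i\sqrt{1-\lambda_i^2}\,\lambda_i^ty_i\Bigr\|^2\asymp\sum_i\|y_i\|^2 \tag{1}
$$
with absolute constants. The vector form follows coordinatewise from the scalar form.

## 4. From bounded gain to noise simulation

### 4.1 A bound on driven states

Let $g(z)=\sum_t\hat g(t)z^t$ take values in $\mathbb C^N$. The state produced by this drive under a carrier $T$ is
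$$
g(T)=\sum_tT^t\hat g(t).
$$
For a scalar function $u$ we have $(ug)(T)=u(T)g(T)$.

All $L^p$ norms refer to normalized measure $m$ on the unit circle $\mathbb T$. Let $\Delta_0$ retain frequencies $0$ and $1$. For $l\ge1$, let $\Delta_l$ be the Fourier multiplier that equals one at $2^l$, vanishes outside $(2^{l-1},2^{l+1})$, and is linear in between. The Besov norm
$$
\|g\|_B=\sum_{l\ge0}2^l\|\Delta_lg\|_1
$$
measures the total oscillation of $g$.

**Theorem 4.1 (drive inequality).** If $\sup_k\|T^k\|\le K$, every vector polynomial $g$ satisfies
$$
\boxed{\|g(T)\|\lesssim\|g\|_\infty^{1-H}\|g\|_B^{H}.}
$$

The proof orders the parts of $g$ by time scale. At any cut in this order, a suitable power of $T$ nearly removes the faster parts and nearly fixes the slower ones. We find this power by simultaneous recurrence of the few frequencies that matter. It acts like a projection of norm at most $K$, so it keeps the two sides at an angle of about $\arcsin(1/K)$ or more. A Fourier comparison across scales converts that angle into the exponent $H$.

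### 4.2 Imitating the signal by noise

A finite Blaschke product $b$ is a stable scalar all-pass filter, possibly with complex coefficients. Let $\mathcal R(b)$ consist of the scalar or vector functions $f$ on $\mathbb T$ for which both $f$ and $b\bar f$ extend analytically past the closed disc. Then $1,b\in\mathcal R(b)$ and $\mathcal R(b_1)\mathcal R(b_2)\subset\mathcal R(b_1b_2)$.

**Theorem 4.2 (noise simulation).** Let $W$ be $K$-damped, $\|v\|=1$ and $j\ge1$ an integer. There are a Blaschke product $b$ of degree $2j$ and a vector function $g\in\mathcal R(b)$ with
$$
\boxed{b(W)v=g(W),\qquad \|g\|_\infty^2\lesssim j^{\alpha-1}.}
$$
The constant does not depend on the damping rate.

An input history $bq$ and a noise history $qg$ then produce the same state. Such inputs form a subspace of codimension $2j$, on which the Fisher information must be small.

## 5. Implications: capacity, readout and reconstruction

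**Corollary 5.1.** Optimize over horizons, unit write vectors and carriers with $\sigma_n\le K$. Use width $N$ in the first four rows and unrestricted width in the last.

| Quantity | Expression | Optimal order |
|---|---|---|
| Total Fisher memory | $\sum_j\mu_j$ | $N^\alpha$ |
| Fisher total in the best $d$-dimensional linear readout, $d\le N$ | $\sum_{j\le d}\mu_j$ | $d^\alpha$ |
| Reconstruction capacity [3, 4] | $\sum_j\mu_j/(\mu_j+\epsilon)$ | $\min(N,N^\alpha/\epsilon)$ |
| Mutual information between history and state | $\frac12\sum_j\log(1+\mu_j/\epsilon)$ | $N\log(1+N^{\alpha-1}/\epsilon)$ |
| Temporal modes above the noise, $\epsilon\le1$ | $\#\{j:\mu_j\ge\epsilon\}$ | $\epsilon^{-1/(1-\alpha)}$ |

The third and fourth rows use independent standard Gaussian inputs. All constants are independent of $\epsilon$.

The third row identifies a noise threshold. At fixed gain, reconstruction capacity proportional to $N$ is possible exactly when $\epsilon=O(N^{\alpha-1})$.

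## 6. Limitations and open questions

The carrier is linear and time-invariant, and noise enters every unit. The time-varying coupling and noiseless store of [1] are outside this model. We do not track how the constants depend on $K$.

The extremal carriers need very long horizons, and some such requirement is unavoidable. The delay-line bound of [2] gives $\mathcal J_n(k,k)\le K^2/(k+1)$, so a total of order $N^\alpha$ requires $\log n\gtrsim N^\alpha$. Our examples use $\log n\asymp N$. We do not determine the optimum when width, gain and horizon are all prescribed.

## 7. Related work

**Fisher memory.** The Fisher memory matrix and the delay-line bound come from [2]. Under a gain constraint, that bound sums to $O(K^2\log n)$ and gives no improvement on $N$ at long horizons. Orhan and Pitkow [5] use strongly amplifying carriers for sequence learning. The finite-horizon formulation and the forward-gain parameter used here follow Lee [1].

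**Conditional bases.** The angle estimate in A.9 is due to Helson and Szegő [9]. Power-type examples built from conditional bases appear in McCarthy and Schwartz [10], Spijker, Tracogna and Welfert [11], and Nikolski [12]. The lower bound in Theorem 3.3 is essentially their construction. The sublinear upper estimates in [10, 12] work with a controlled basis or family of projections. Here the approximate projections must be extracted from the powers of an arbitrary carrier.

**Functional calculus and similarity.** Peller [13] proved Besov estimates for power-bounded operators, and Lemma A.1 adapts his averaging argument. Bourgain [15] obtained a logarithmic similarity bound under the stronger hypothesis of polynomial boundedness. The recent preprint [16] studies how far the best quadratic Lyapunov bound can exceed the transient peak. Theorem 3.3 determines the growth in dimension when that peak is fixed.

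**Borrowed techniques.** The gluing in A.4 is a form of IMS localization from Schrödinger operator theory. The area estimates for rational functions follow the approach of Dyn'kin [17]. Lemma A.4 is related to Forster's radial isotropic position [18], with the added difficulty that the measure depends on the position being sought.

## Conclusion

At fixed gain $K>1$, the exponent $\frac2\pi\arccos(1/K)$ determines the optimal Fisher spectrum of a time-invariant linear memory when the horizon is unrestricted. It thereby determines the optimal orders of total memory, reconstruction capacity and mutual information. The same exponent gives the worst cost of changing coordinates to remove transient growth.

## References

1. J. Lee. Finite-horizon Fisher memory in two-sided power-bounded recurrent systems. arXiv:2609.39800 (2026).
2. S. Ganguli, D. Huh, H. Sompolinsky. Memory traces in dynamical systems. *PNAS* 105:18970–18975 (2008).
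3. H. Jaeger. Short term memory in echo state networks. GMD Report 152 (2002).
4. O. L. White, D. D. Lee, H. Sompolinsky. Short-term memory in orthogonal neural networks. *Phys. Rev. Lett.* 92:148102 (2004).
5. A. E. Orhan, X. Pitkow. Improved memory in recurrent neural networks with sequential non-normal dynamics. *ICLR* (2020).
6. B. Sz.-Nagy. On uniformly bounded linear transformations in Hilbert space. *Acta Sci. Math. (Szeged)* 11 (1947).
7. V. Paulsen. *Completely Bounded Maps and Operator Algebras*. Cambridge University Press (2002).
8. J. B. Garnett. *Bounded Analytic Functions*. Springer (2007).
9. H. Helson, G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.* 51 (1960).
10. C. A. McCarthy, J. Schwartz. On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. *Comm. Pure Appl. Math.* 18 (1965).
11. M. N. Spijker, S. Tracogna, B. D. Welfert. About the sharpness of the stability estimates in the Kreiss matrix theorem. *Math. Comp.* 72:697–713 (2003).
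12. N. Nikolski. Sublinear dimension growth in the Kreiss Matrix Theorem. *St. Petersburg Math. J.* 25 (2014).
13. V. V. Peller. Estimates of functions of power bounded operators on Hilbert spaces. *J. Operator Theory* 7 (1982).
14. V. V. Peller. *Hankel Operators and Their Applications*. Springer (2003).
15. J. Bourgain. On the similarity problem for polynomially bounded operators on Hilbert space. *Israel J. Math.* 54 (1986).
16. Sharp similarity bounds for transient peaks of matrix powers and exponentials. arXiv:2612.44172.
17. E. Dyn'kin. Inequalities for rational functions. *J. Approx. Theory* 91 (1997).
18. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65 (2002).

## Appendix A. Proofs

### A.1 Dyadic blocks

On analytic functions, the partial sums $\Delta_0+\cdots+\Delta_l$ are de la Vallée Poussin means. They have norm at most $3$ on every $L^p$. Write $\|g\|_{\ell^1}=\sum_t\|\hat g(t)\|$, and let $d^2z$ denote area measure on the disc $\mathbb D$. We use the standard estimates
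$$
\|g\|_\infty\le\|g\|_{\ell^1}\lesssim\|g\|_B,\qquad \|g'\|_1\lesssim\|g\|_B,\qquad \|g\|_B\lesssim(1+\deg g)\|g\|_1, \tag{2}
$$
$$
\|g\|_B\lesssim\|g\|_1+\int_{\mathbb D}\|g''\|\,d^2z. \tag{3}
$$
Those in (2) follow by counting coefficients, applying Bernstein's inequality and summing a geometric series. Estimate (3) is the area description of the Besov space $B^1_{1,1}$ [14, Appendix 2]. The proofs use convolution with scalar kernels, so the constants are independent of the dimension.

### A.2 A single band

**Lemma A.1.** Suppose $\sup_k\|T^k\|\le K$. Let $p$ be a vector polynomial, and suppose that $q=z^kp$ has its frequencies in $[a,4a]$, for integers $k\ge0$ and $a\ge1$. Then
$$
\|q(T)\|\lesssim(\|p\|_\infty\|p\|_B)^{1/2}.
$$

*Proof.* Put $X(\zeta)=\sum_{s=0}^a\bar\zeta^sT^s$ and $Y(\zeta)=\sum_{t=0}^{4a}\bar\zeta^tT^t$. Then
$$
(a+1)q(T)=\int XYq\,dm.
$$
For a constant vector $y$, Parseval's identity gives $\|X^*y\|_2+\|Yy\|_2\lesssim\sqrt a\,\|y\|$. Hence $\|q(T)\|\lesssim a^{-1/2}\|Yp\|_2$.

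By (2), the circle can be divided into $O(\|p\|_B/\|p\|_\infty)$ arcs on each of which $p$ has variation at most $\|p\|_\infty$. On one arc, write $p$ as its initial value plus the integral of its derivative. Minkowski's inequality bounds the $L^2$ norm of $Yp$ on that arc by $O(\sqrt a\,\|p\|_\infty)$. Summing the squares proves the lemma. $\square$

### A.3 Cutting by recurrence

We begin the proof of Theorem 4.1. Replacing $T$ by $rT$ and later letting $r\uparrow1$, we may assume that $T$ is $K$-damped.

Let $A$ be the best constant in the theorem for this $T$. It is finite because $\|g(T)\|\le K\|g\|_\infty/(1-r)$ and $\|g\|_\infty\lesssim\|g\|_B$. Constant polynomials show that $A\ge1$. Choose a polynomial $g$ with
$$
\|g\|_\infty=1,\qquad \tau=\|g\|_B,\qquad \|g(T)\|\ge\tfrac12A\tau^H. \tag{4}
$$
We must prove $A\lesssim1$.

Divide $[0,\tau]$ into consecutive intervals $I_l$ of lengths $\tau_l=2^l\|\Delta_lg\|_1$. For any interval $I\subset\mathbb R$, put
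$$
g_I=\sum_l\theta_l\Delta_lg,\qquad \theta_l=\frac{|I\cap I_l|}{\tau_l},\qquad \phi_I=g_I(T),
$$
omitting terms with $\tau_l=0$. Each $g_{(-\infty,s]}$ is a convex combination of dyadic partial sums, so $\|g_I\|_\infty\le6$. With $\ell=|I\cap[0,\tau]|$, (2) gives $\|g_I\|_B\lesssim\ell$. Therefore
$$
\|\phi_I\|\lesssim\min(\ell,A\ell^H). \tag{5}
$$

**Lemma A.2 (cut).** Let $\kappa=\alpha^2/24$. For every $c\in[0,\tau]$ and $L\ge1$ there is an integer $k\ge0$ such that
$$
\|T^k\phi_{[c-h,c]}\|+\|(T^k-I)\phi_{[c,c+h]}\|\lesssim Ae^{-\kappa L}h^H
$$
for all $e^{L/2}\le h\le e^{5L}$.

*Proof.* Put $\delta=e^{-\alpha L/12}$. Let $\mathcal S$ be the geometric progression with ratio $1+\delta$ that starts at $e^{L/2}$ and runs through the stated range. It has $O(L/\delta)$ elements. By (5), it suffices to treat $h\in\mathcal S$, with an additional error $O(A\delta^Hh^H)$.

*The earlier side.* Choose $l_0$ with $c\in I_{l_0}$, and put $R=2^{l_0+1}$. The polynomial $g_{[c-h,c]}$ has degree less than $R$. For every $k\ge R$, Lemma A.1 gives
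$$
\|T^k\phi_{[c-h,c]}\|\lesssim\sqrt h. \tag{6}
$$

*A gap.* Let $q\ge3$ be an integer to be chosen, and write
$$
g_{[c,c+h]}=\sum_{l_0\le l<l_0+q}\theta_l\Delta_lg+f_h.
$$
Lemma A.1 gives $\|(\Delta_lg)(T)\|\lesssim\sqrt{\tau_l}$ for $l\ge1$. The same bound holds for $l=0$ because $\tau_0\le3$. By Cauchy–Schwarz, the first sum contributes $O(\sqrt{qh})$ when evaluated at $T$.

The remainder $f_h$ is of the form $g_I$, so $\|f_h\|_\infty\le6$. Its frequencies are at least $2M$, where $M=2^{q-3}R$.

*Localizing the remainder.* For each $2M$th root of unity $\xi$, let
$$
a_\xi(z)=\frac1M\sum_{s=0}^{M-1}(\bar\xi z)^s.
$$
Orthogonality of characters gives, on $\mathbb T$,
$$
\sum_\xi|a_\xi|^2=2,\qquad \sum_\xi a_\xi|a_\xi|^2=1+\frac1M.
$$
Thus $f_h=\sum_\xi a_\xi f_{h,\xi}$, where $f_{h,\xi}=|a_\xi|^2f_h/(1+1/M)$ is an analytic polynomial bounded by $6$. For $l\ge l_0+q$, the polynomial $|a_\xi|^2\Delta_lg$ has degree at most $2^{l+2}$. Hence (2) gives
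$$
\sum_\xi\|f_{h,\xi}\|_B\lesssim\sum_l\theta_l\tau_l\le h. \tag{7}
$$

Call $\xi$ *heavy for $h$* if $\|f_{h,\xi}\|_B>\delta h$, and *light* otherwise. There are $O(1/\delta)$ heavy points for each $h$. Orthogonality also gives $\sum_\xi\|a_\xi(T)^*y\|^2\le2K^2\|y\|^2$. Using this, (7) and the definition of $A$,
$$
\Bigl\|\sum_{\xi\text{ light}}a_\xi(T)f_{h,\xi}(T)\Bigr\|
\lesssim A\Bigl(\sum_{\xi\text{ light}}\|f_{h,\xi}\|_B^{1+\alpha}\Bigr)^{1/2}
\lesssim A\delta^{\alpha/2}h^H. \tag{8}
$$

*Returning the heavy points.* Over all $h\in\mathcal S$, the number of heavy points is at most an integer $D\lesssim L\delta^{-2}$ that does not depend on $q$. Put $Q=\lceil2\pi\delta^{-2}\rceil^D$, and choose the least $q$ with $2^{q-3}\ge Q\delta^{-2}$. Then $q\lesssim L\delta^{-3}$.

Dirichlet's pigeonhole argument gives $k\in\{R,2R,\dots,QR\}$ with $|\xi^k-1|\le\delta^2$ at every heavy point. Our choice of $q$ gives $k/M\le\delta^2$. At a heavy point, therefore,
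$$
\|(T^k-I)a_\xi(T)\|\le K\bigl(|\xi^k-1|+2k/M\bigr)\lesssim\delta^2.
$$
Since $\|f_{h,\xi}(T)\|\lesssim Ah^H$, the heavy terms contribute $O(A\delta h^H)$ to $(T^k-I)f_h(T)$.

Combining this with (6), the gap estimate and (8), the total error is $O(A\delta^{\alpha/2}h^H+\sqrt{qh})$. Finally, $\delta^{\alpha/2}=e^{-\kappa L}$ and
$$
\sqrt{qh}=h^H\sqrt{qh^{-\alpha}}\lesssim h^H\sqrt L\,e^{-\alpha L/8}\lesssim h^He^{-\kappa L}.\qquad\square
$$

### A.4 Comparing scales: completion of Theorem 4.1

Write $\phi_I=\int_I\dot\phi$, where $\dot\phi$ is a step function supported on $[0,\tau]$. Define
$$
F(\omega)=\int e^{-i\omega s}\dot\phi(s)\,ds,\qquad
\Lambda(u)=\frac{e^{-\alpha u}}\tau\bigl(\|F(e^{-u})\|^2+\|F(-e^{-u})\|^2\bigr).
$$
We will show that $\Lambda$ cannot be much larger near $u=\log\tau$ than it is for bounded $u$.

**Step 1: the size of $\Lambda$.** Plancherel's theorem gives
$$
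\int\|\phi_{[c,c+h]}\|^2dc=\frac1{2\pi}\int\frac{4\sin^2(\omega h/2)}{\omega^2}\|F(\omega)\|^2d\omega.
$$
For $h=e^u$, the right side is $\gtrsim\tau h^{2H}\int_u^{u+1}\Lambda$. By (5), the left side is $\lesssim\tau\min(h^2,A^2h^{2H})$. Here we used $(\tau+h)\min(\tau,h)^p\le2\tau h^p$ for $p\ge1$. Thus
$$
\int_u^{u+1}\Lambda\lesssim\min\bigl(e^{(1-\alpha)u},A^2\bigr)\qquad(u\in\mathbb R). \tag{9}
$$

Integration by parts and (5) give $\|F(\omega)-e^{-i\omega\tau}g(T)\|\lesssim|\omega|A\tau^{1+H}$. By (4), there is a constant $c_1$, depending only on $K$, such that
$$
\Lambda(u)\gtrsim A^2\quad\text{on }[u_*,u_*+1],\qquad u_*=\log\tau+c_1. \tag{10}
$$

**Step 2: an inequality on one range of scales.** Let $L\geq1$, and let $0\le\eta\le1$ be supported in $[L,4L]$. For $s\ge0$ and $c\in\mathbb R$, put
$$
\psi(s)=\int\eta(u)e^{-Hu}\exp(-se^{-u})\,du,\qquad
\Phi_\pm(c)=\int_0^\infty\psi(s)\dot\phi(c\pm s)\,ds.
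$$
Then $\Phi_+$ and $\Phi_-$ are the integrals of $\phi_{[c,c+h]}$ and $\phi_{[c-h,c]}$ against $|\psi'(h)|\,dh$. The substitution $x=he^{-u}$ gives
$$
\int_0^\infty|\psi'(h)|h^Hdh=\Gamma(1+H)\int\eta\le3L.
$$
It also shows that $h\notin[e^{L/2},e^{5L}]$ contributes $O(Le^{-L/2})$ to this integral.

By (5), $\|\Phi_\pm\|\lesssim AL$. For $c\in[0,\tau]$, Lemma A.2 supplies $k$ with
$$
\|T^k(\Phi_+-\rho\Phi_-)-\Phi_+\|\lesssim ALe^{-\kappa L}.
$$
Consequently
$$
\|\Phi_+\|^2-K^2\|\Phi_+-\rho\Phi_-\|^2\lesssim A^2L^2e^{-\kappa L}. \tag{11}
$$
For $c\notin[0,\tau]$, one of $\Phi_\pm$ vanishes and the left side is nonpositive.

Integrate (11) over $c\in\mathbb R$ and apply Plancherel. Write $\int_0^\infty\psi(s)e^{-i\omega s}ds=X-iY$, with $X,Y$ real. The multiplier of $\|F(\omega)\|^2$ is even in $\omega$ and equals
$$
X^2+Y^2-K^2\bigl[(1-\rho)^2X^2+(1+\rho)^2Y^2\bigr]
=2\rho\Bigl(\frac{X^2}{1+\rho}-\frac{Y^2}{1-\rho}\Bigr). \tag{12}
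$$
At $\omega=e^{-u}$,
$$
X-iY=e^{(1-H)u}\int\eta(u-x)\frac{e^{Hx}-ie^{(H-1)x}}{2\cosh x}\,dx.
$$

Let $p_1$ and $p_2$ be the probability densities proportional to $e^{Hx}/\cosh x$ and $e^{(H-1)x}/\cosh x$. For $|a|<1$,
$$
\int\frac{e^{ax}}{2\cosh x}\,dx=\frac\pi{2\cos(\pi a/2)}.
$$
Our choice of $H$ gives $2\cos^2(\pi H/2)=1-\rho$ and $2\sin^2(\pi H/2)=1+\rho$. The two terms of (12) therefore acquire the same coefficient, and (12) becomes
$$
\pi^2\rho K^2e^{(1-\alpha)u}\bigl[(p_1*\eta)^2-(p_2*\eta)^2\bigr](u).
$$
This equality of coefficients is what fixes the exponent. Changing variables and dividing by $\tau$, we obtain
$$
\int\Lambda\bigl[(p_1*\eta)^2-(p_2*\eta)^2\bigr]du\lesssim A^2L^2e^{-\kappa L}. \tag{13}
$$

**Step 3: joining the ranges.** Let $L_0\ge1$ be a constant to be chosen, and put $L_i=2^iL_0$. If $u_*\le2L_0$, then (9) and (10) give $A^2\lesssim e^{2L_0}$. Assume otherwise, and let $\theta$ be the indicator of $[2L_0,u_*]$.

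Define a curve $\chi$ in the unit sphere of $\ell^2$ as follows. It equals the basis vector $e_0$ for $u\le L_1$. On $[L_{i+1},L_{i+2}]$ it follows the quarter circle from $e_i$ to $e_{i+1}$ at constant speed. Then $\eta_i=\theta\chi_i$ is supported in $[L_i,4L_i]$, and $\|\chi'(u)\|\le\pi/u$ for $u\ge2L_0$.

Minkowski's inequality gives $\sum_i(p_2*\eta_i)^2\le(p_2*\theta)^2$. Since $\chi$ has unit length,
$$
\sum_i(p_1*\eta_i)^2(u)\ge(p_1*\theta)^2(u)-\frac12\iint\|\chi(u-x)-\chi(u-y)\|^2p_1(x)p_1(y)\,dx\,dy.
$$
By (9), $\int\Lambda(u)\|\chi'(u-t)\|^2du\lesssim A^2/L_0$ uniformly in $t$. Cauchy–Schwarz then gives
$$
\int\Lambda(u)\|\chi(u-x)-\chi(u-y)\|^2du\lesssim|x-y|^2A^2/L_0.
$$
The density $p_1$ has finite variance, and $\sum_iL_i^2e^{-\kappa L_i}\lesssim1/L_0$. Summing (13) over the $\eta_i$ yields
$$
\int\Lambda\bigl[(p_1*\theta)^2-(p_2*\theta)^2\bigr]du\lesssim A^2/L_0. \tag{14}
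$$

**Step 4: the endpoints.** Put $Q_i(x)=\int_x^\infty p_i$. Since $p_1/p_2$ is strictly increasing, $Q_1>Q_2$ everywhere. Also $(p_i*\theta)(u)=Q_i(u-u_*)-Q_i(u-2L_0)$. The bracket in (14) is therefore at least
$$
(Q_1^2-Q_2^2)(u-u_*)-2Q_1(u-2L_0).
$$
By (10), the first term has integral $\gtrsim A^2$ against $\Lambda$. For the second, use $Q_1(x)\lesssim\min(1,e^{-(1-H)x})$, split the integral at $3L_0$, and apply (9). Its magnitude is $O(e^{3L_0}+A^2e^{-(1-H)L_0})$. Hence
$$
A^2\lesssim e^{3L_0}+A^2/L_0.
$$
The implied constant is independent of $L_0$. Taking $L_0$ large in terms of $K$ proves $A\lesssim1$. $\square$

### A.5 A kernel adapted to its own poles

**Lemma A.3.** If $f\in\mathcal R(b)$, then $\|f\|_B\lesssim\int\|f\|(1+|b'|)\,dm$.

*Proof.* The functions $f\bar b$ and $f\bar b^2$ are anti-analytic on $\mathbb T$. Cauchy's formula may therefore be written
$$
f''(z)=2\int f(\zeta)\frac{\bar\zeta^2\bigl(1-b(z)\overline{b(\zeta)}\bigr)^2}{(1-\bar\zeta z)^3}\,dm(\zeta).
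$$
Put $k_\zeta(z)=(b(\zeta)-b(z))/(\zeta-z)$. Up to a unimodular factor, this is the boundary reproducing kernel of $H^2\ominus bH^2$, so $\|k_\zeta\|_2^2=|b'(\zeta)|$. We have
$$
\int_{\mathbb D}\|f''\|\,d^2z\le2\int\|f(\zeta)\|\int_{\mathbb D}|k_\zeta(z)|^2\frac{d^2z}{|\zeta-z|}\,dm(\zeta).
$$
The measure $d^2z/|\zeta-z|$ gives mass at most $2\pi h$ to any disc of radius $h$. Carleson's theorem bounds the inner integral by $O(|b'(\zeta)|)$. Now apply (3). $\square$

**Lemma A.4.** Let $j\ge1$ be an integer, and let $\nu\ge0$ be continuous with $\int\nu\,dm\le j$. There are a Blaschke product $b$ of degree $2j$ and a finite sum $G(z,w)=\sum_iu_i(z)\tilde u_i(w)$, with scalar $u_i,\tilde u_i\in\mathcal R(b)$, such that for $|z|\le1$,
$$
G(z,z)=b(z),\qquad \int|G(z,w)|\,(\nu+1+|b'|)(w)\,dm(w)\le4.
$$

*Proof.* Add a constant to $\nu$ to obtain $\nu_1\ge\nu+1$ with integral $j+2$. Let $\mathcal K$ be the convex body of positive semidefinite $(j+1)\times(j+1)$ matrices of trace one. For $V\in\mathcal K$, put
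$$
p_V(w)=V^{1/2}(1,w,\dots,w^j)^\top.
$$
The Fejér–Riesz theorem gives a unique factorization on $\mathbb T$,
$$
\|p_V\|^2=|Q_V|^2,\qquad Q_V(w)=c\prod_{k=1}^j(1-\bar a_kw),\qquad c>0,\quad |a_k|\le1.
$$
By uniqueness and compactness, the multiset $\{a_k\}$ depends continuously on $V$.

Let $\mathcal P_a$ be the Poisson kernel at $a$. For $r<1$, define
$$
F_r(V)=\frac1{2(j+1)}\int\frac{p_Vp_V^*}{\|p_V\|^2}\Bigl(\nu_1+\sum_k\mathcal P_{ra_k}\Bigr)dm.
$$
This maps $\mathcal K$ to itself and is continuous by dominated convergence. Moreover, $F_r(V)$ vanishes on $\ker V$. The linear homotopy from the identity to $F_r$ thus preserves the boundary of $\mathcal K$, which consists of the singular matrices. By Brouwer degree, some $V_r$ satisfies $F_r(V_r)=I/(j+1)$.

Let $V_r\to V$ along a sequence $r\uparrow1$. Let $\Pi$ project onto $\ker V$, put $d=\operatorname{rank}\Pi$, and let $d'$ count the zeros of $Q_V$ on $\mathbb T$ with multiplicity. Then
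$$
2d=\int\frac{\|\Pi p_{V_r}\|^2}{\|p_{V_r}\|^2}\Bigl(\nu_1+\sum_k\mathcal P_{ra_k(V_r)}\Bigr)dm.
$$
The fraction is at most one and tends to zero almost everywhere. All but $d'$ of the Poisson kernels remain uniformly bounded, and each has integral one. Hence $2d\le d'$.

On the other hand, every component of $p_V$ is bounded by $|Q_V|$ on $\mathbb T$, so it shares the $d'$ boundary zeros. These components span a space of dimension $\operatorname{rank}V$. Therefore $\operatorname{rank}V\le j+1-d'$, or $d'\le d$. It follows that $d=d'=0$.

Let $B$ be the Blaschke product with zeros $a_k(V)$, and put $E=p_V/Q_V$. On $\mathbb T$ we have $|B'|=\sum_k\mathcal P_{a_k}$ and $\|E\|=1$. Passing to the limit gives
$$
\int EE^*(\nu_1+|B'|)\,dm=2I. \tag{15}
$$
The function $E^\sharp=B\bar E$ extends analytically and has norm at most one in the disc. Both $E$ and $E^\sharp$ belong to $\mathcal R(B)$, and $\sum_iE_i^\sharp E_i=B$. Take
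$$
b=B^2,\qquad G(z,w)=\Bigl(\sum_iE_i^\sharp(z)E_i(w)\Bigr)^2.
$$
Since $\nu+1+|b'|\le2(\nu_1+|B'|)$, (15) gives the required bound. $\square$

### A.6 Noise simulation: Theorem 4.2

Write $W=rW_0$, with $r<1$ and $\sup_k\|W_0^k\|\le K$. Theorem 4.1 implies, for vector polynomials $f$,
$$
|v^\top f(W_0^\top)|\lesssim j^{H-1}\bigl(j\|f\|_\infty+\|f\|_B\bigr).
$$
By Hahn–Banach, this functional splits into two functionals, one controlled by each term. The first is integration against a vector measure of total variation $O(j^H)$.

Take $f=uy$, with $u$ scalar, and maximize over unit vectors $y$. This gives a positive measure $\nu_0$ of mass at most $j$ such that, for every scalar polynomial $u$,
$$
\|u(W_0)v\|\lesssim j^{H-1}\Bigl(\int|u|\,d\nu_0+\|u\|_B\Bigr).
$$
Apply this to $u(rz)=\mathcal P_r*u$, and put $\nu=\mathcal P_r*\nu_0$. The function $\nu$ is continuous, and convolution with $\mathcal P_r$ does not increase $\|u\|_B$. Thus
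$$
\|u(W)v\|\lesssim j^{H-1}\Bigl(\int|u|\nu\,dm+\|u\|_B\Bigr). \tag{16}
$$
Taylor approximation extends (16) to functions analytic past the closed disc.

Choose $b$ and $G$ from Lemma A.4, and define
$$
g(z)=G(z,W)v=\sum_iu_i(z)\tilde u_i(W)v.
$$
Then $g\in\mathcal R(b)$ and $g(W)=\sum_iu_i(W)\tilde u_i(W)v=b(W)v$. Apply (16) and Lemma A.3 to $G(z,\cdot)$. They give $\|g(z)\|\lesssim j^{H-1}$ for all $|z|\le1$. $\square$

### A.7 The Fisher spectrum: Theorem 3.1(a)

First let $W$ be $K$-damped and $n=\infty$. By the definition of $C_\infty$, the map $y\mapsto C_\infty^{-1/2}y(W)$ has norm one on vector-valued $H^2$. For $p=bq$, with $q\in H^2$ and $b,g$ from Theorem 4.2,
$$
\langle\mathcal J_\infty p,p\rangle=\|C_\infty^{-1/2}p(W)v\|^2
=\|C_\infty^{-1/2}(qg)(W)\|^2\le\|g\|_\infty^2\|p\|_2^2.
$$
The space $bH^2$ has codimension $2j$. The min–max principle gives $\mu_{2j+1}\lesssim j^{\alpha-1}$. Monotonicity and $\mu_1\le1$ cover the remaining indices.

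Now let $n$ be finite and $\sigma_n(W)\le K$. Division of the exponent by $n$ shows that all powers of $K^{-1/n}W$ have norm at most $K$. Therefore
$$
W_1=(2K^2)^{-1/(2n)}W
$$
is $K$-damped, and $\|W_1^n\|^2\le1/2$. Summing $\|W_1^{*k}u\|^2$ in blocks of length $n$ gives $C_\infty(W_1)\preceq2C_n(W)$. Also $P_\infty(W_1)\succeq P_n(W)/(2K^2)$. By min–max,
$$
\mu_j(W,n)\le4K^2\mu_j(W_1,\infty). \tag{17}
$$
This proves the finite-horizon claim. Letting $n\to\infty$ covers every stable carrier with $\sigma_\infty\le K$. $\square$

### A.8 The similarity upper bound

**Lemma A.5.** Let $W$ be $K$-damped, and let $b_0,b_1$ be Blaschke products of degree at most $j$, where $j\geq1$. Suppose $g\in\mathcal R(b_0)$ and $g(W)=0$. For every row function $h$ analytic past the closed disc,
$$
\Bigl|\oint_{\mathbb T}\frac{h(z)(z-W)^{-1}g(z)}{b_1(z)}\,dz\Bigr|\lesssim j\|h\|_\infty\|g\|_\infty.
$$

*Proof.* Normalize $\|h\|_\infty=\|g\|_\infty=1$. If $f$ is analytic past the closed disc and $f(W)=0$, then
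$$
(z-W)^{-1}f(z)=\sum_t\sum_{s<t}z^{t-1-s}W^s\hat f(t).
$$
This function is analytic past the closed disc, and for $|z|<1$ its norm is at most $K\|f\|_{\ell^1}/(1-|z|)$. In particular, $y(z)=(z-W)^{-1}g(z)$ is analytic.

Take $b,G$ from Lemma A.4 with $\nu=|b_0'|$. For fixed $z_0\in\mathbb D$, the function $f=G(z_0,\cdot)g$ belongs to $\mathcal R(bb_0)$ and satisfies $f(W)=0$. Lemma A.3 and (2) give $\|f\|_{\ell^1}\lesssim1$. Evaluating the preceding identity at $z_0$ yields
$$
\|b(z_0)y(z_0)\|\lesssim(1-|z_0|)^{-1}.
$$

Put $\Theta=bb_1$ and $\varphi=bhy$. On $\mathbb T$, the integrand equals $\varphi(2\bar\Theta-\Theta\bar\Theta^2)$. Green's formula and the Schwarz–Pick inequality bound its integral by
$$
4\int_{\mathbb D}|\varphi||\Theta'|(1-|\Theta|^2)\,d^2z
\lesssim\int_{\mathbb D}\Bigl(\frac{1-|\Theta|^2}{1-|z|^2}\Bigr)^2d^2z.
$$
Summing over the zeros $a$ of $\Theta$, we have for $\zeta\in\mathbb T$,
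$$
\frac{1-|\Theta(r\zeta)|^2}{1-r^2}\le\sum_a\frac{1-|a|^2}{|1-r\bar a\zeta|^2}\le4|\Theta'(\zeta)|.
$$
The left side is also at most $1/(1-r)$. Its square thus has integral at most $8|\Theta'(\zeta)|$ over $0<r<1$. Finally, $\int|\Theta'|dm=\deg\Theta\le3j$. $\square$

We now apply Paulsen's theorem. Let $f$ be a $d\times d$ matrix polynomial with $\|f\|_\infty\le1$. By continuity, it suffices to bound $f(W)=\sum_tW^t\otimes f_t$ for $K$-damped $W$.

Put $\mathbf W=W\otimes I_d$ and $R(z)=(z-\mathbf W)^{-1}$. Let $f(z)$ act on the second factor, so that it commutes with $R(z)$. For unit vectors $x,y$,
$$
y^\top f(W)x=\frac1{2\pi i}\oint y^\top fRx\,dz.
$$

Let $k_*=\lfloor\log_2N\rfloor+1$. Define pairs $(b_k,g_k)$ as follows.

- Set $(b_0,g_0)=(1,x)$.
- For $0<k<k_*$, apply Theorem 4.2 to $(\mathbf W,x)$ with $j=2^k$.
- Set $g_{k_*}=0$, and let the zeros of $b_{k_*}$ be the $N$ eigenvalues of $W$, with multiplicity.

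Cayley–Hamilton gives $b_{k_*}(\mathbf W)=0$. In every case, therefore,
$$
g_k\in\mathcal R(b_k),\quad g_k(\mathbf W)=b_k(\mathbf W)x,\quad
\deg b_k\le2^{k+1},\quad \|g_k\|_\infty\lesssim2^{k(H-1)}.
$$
Put $e_k=g_k/b_k$, and construct $\tilde e_k$ in the same way from $(\mathbf W^\top,y)$. Telescoping gives
$$
y^\top fRx=\sum_{k<k_*}\Bigl[\tilde e_k^\top fR(e_k-e_{k+1})+e_{k+1}^\top f^\top R^\top(\tilde e_k-\tilde e_{k+1})\Bigr].
$$
The numerator of $e_k-e_{k+1}$ is $b_{k+1}g_k-b_kg_{k+1}$. It lies in $\mathcal R(b_kb_{k+1})$ and vanishes when evaluated at $\mathbf W$. Lemma A.5 bounds the integral of the first term by
$$
O\bigl(2^k\,2^{2k(H-1)}\bigr)=O(2^{k\alpha}).
$$
The same argument with $\mathbf W^\top$ treats the second term. Summing gives $\|f(W)\|\lesssim N^\alpha$, independently of $d$. Hence $\operatorname{Sim}(W)\lesssim N^\alpha$.

For real $W$, replace the Lyapunov matrix $(SS^*)^{-1}$ by its real part. This gives a real similarity with no larger condition number. $\square$

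### A.9 Extremal carriers

**The basis.** Let
$$
h(z)=\Bigl(\frac{1+z}{1-z}\Bigr)^\alpha=\exp\Bigl(2\alpha\sum_{k\text{ odd}}\frac{z^k}k\Bigr)=\sum_{k\ge0}h_kz^k.
$$
Then $h\in H^1$, $h_0=1$ and $h_k\ge0$. Since $h(r)\sim2^\alpha(1-r)^{-\alpha}$, the Hardy–Littlewood Tauberian theorem gives $\sum_{k\le M}h_k\asymp(M+1)^\alpha$.

On $\mathbb T$, put $w=\operatorname{Re}h=K^{-1}|\cot(\theta/2)|^\alpha$. Identify the real span of $\phi_i=z^i$, $1\le i\le N$, in $L^2(w\,dm)$ with Euclidean $\mathbb R^N$. The $\phi_i$ are unit vectors, and $\langle\phi_i,\phi_k\rangle=h_{|i-k|}/2$ for $i\ne k$. Every row sum of their Gram matrix is therefore $\asymp N^\alpha$. If $v$ is the normalization of $\sum_i\phi_i$, then
$$
\Bigl\|\sum_i\phi_i\Bigr\|^2\asymp N^{1+\alpha},\qquad \langle\phi_i,v\rangle^2\asymp N^{\alpha-1}\quad(1\le i\le N). \tag{18}
$$

**The gain.** Since $\arg h=\pm\pi\alpha/2$ on $\mathbb T$, we have $|w-K^{-2}h|=\rho w$. Suppose $p$ uses indices below $c$ and $f$ uses indices at least $c$. Then $\int f\bar ph\,dm=0$, and hence $|\langle f,p\rangle|\le\rho\|f\|\|p\|$. It follows that
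$$
\|f+p\|^2\ge(1-\rho^2)\|f\|^2.
$$
Thus each tail projection $\Pi_c$, which retains the indices $i\ge c$, has norm at most $K$.

Define $T\phi_i=\lambda_i\phi_i$, with $\lambda_i=1-2^{-i}$, and put $W=T^\top$. For $k\ge1$,
$$
T^k=\sum_{c=1}^N(\lambda_c^k-\lambda_{c-1}^k)\Pi_c.
$$
The coefficients are nonnegative and sum to at most one. Hence $\sigma_\infty(W)\le K$.

**The Fisher spectrum.** For $u=\sum_ia_i\sqrt{1-\lambda_i^2}\,\phi_i$, (1) gives
$$
u^*C_\infty u\asymp\sum_i|a_i|^2,\qquad u^*P_\infty u\asymp\sum_i|a_i|^2\langle\phi_i,v\rangle^2,
$$
with absolute constants. The part of $u^*P_\infty u$ from times $t\ge n$ is obtained by replacing $a_i$ with $a_i\lambda_i^n$. For $n\ge n_02^N$, with $n_0$ large and absolute, this part is at most half of the whole. By (18), $u^*P_nu\gtrsim N^{\alpha-1}u^*C_nu$ for all $u$. This proves Theorem 3.1(b).

**The similarity constant.** The weight $w$ is integrable and vanishes to order $\alpha$ at $-1$. Therefore
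$$
\Bigl\|\sum_i(-1)^i\phi_i\Bigr\|^2\lesssim1+\int_0^1\min(N,t^{-1})^2t^\alpha dt\lesssim N^{1-\alpha}.
$$
Choose $f\in H^\infty$, independently of $N$, with $f(\lambda_i)=(-1)^i$. The matrix $f(T)$ sends this alternating sum to $\sum_i\phi_i$. By (18), $\|f(T)\|\gtrsim N^\alpha$. Von Neumann's inequality gives $\operatorname{Sim}(W)=\operatorname{Sim}(T)\gtrsim N^\alpha$, completing Theorem 3.3. $\square$

### A.10 Unit gain and the capacity table

*Proof of Proposition 3.2.* Let $W$ be a stable contraction. For $t>0$, put $Q=C_\infty-tP_\infty$. Then
$$
Q-WQW^*=I-tvv^*.
$$
Let $\Pi$ be the negative spectral projection of $Q$. Its rank is the number of $\mu_i$ exceeding $1/t$. It minimizes $\operatorname{tr}(QX)$ over $0\preceq X\preceq I$, and $W^*\Pi W$ lies in this set. Hence
$$
0\ge\operatorname{tr}\bigl(\Pi(Q-WQW^*)\bigr)\ge\operatorname{rank}\Pi-t.
$$
For $t<j$ this forces $\mu_j\le1/t$. Let $t\uparrow j$.

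The argument for (17) also holds at $K=1$ and gives the finite-horizon bound. For the delay line written at its first unit, $C_\infty=\operatorname{diag}(1,\dots,N)$ and $P_\infty=I$, which gives equality. $\square$

*Proof of Corollary 5.1.* A full-rank readout $U^\top x_n$ has Fisher total $\operatorname{tr}[(U^\top C_nU)^{-1}U^\top P_nU]$. By Ky Fan's principle, its maximum over $d$-dimensional readouts is $\sum_{j\le d}\mu_j$. The first two rows follow by summing Theorem 3.1(a) and using (b) in dimension $N$ or $d$, padded with a zero block.

For independent standard Gaussian inputs, the state covariance is $P_n+\epsilon C_n$. The reconstruction capacity is $\operatorname{tr}[(P_n+\epsilon C_n)^{-1}P_n]$, and the mutual information is $\frac12\log\det(I+C_n^{-1}P_n/\epsilon)$. Both have the form $\sum_j\varphi(\mu_j)$, with $\varphi$ increasing, concave and zero at zero. Jensen's inequality and the first row give the upper bound $O(N\varphi(N^{\alpha-1}))$. Theorem 3.1(b) gives the matching lower bound.

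For the last row, Theorem 3.1(a) shows that $\mu_j\ge\epsilon$ forces $j\lesssim\epsilon^{-1/(1-\alpha)}$. Conversely, apply (b) with $N=\lfloor c\,\epsilon^{-1/(1-\alpha)}\rfloor$, for a small constant $c$ depending on $K$. If this integer is zero, take $W=0$, for which $\mu_1=1$. $\square$
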